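# Between Sleep and Waking: Complete Learning and Forgetting During Population-Loss Plateaus

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can come to hold an arbitrarily accurate representation of its teacher, and then lose a fixed part of it, before its loss moves. We prove this for two-layer ReLU networks trained on Gaussian inputs by simultaneous population gradient descent from small IID Gaussian initialization. Let the teacher be additive, with arbitrary $H^1$ links of odd Hermite rank $k\ge3$. At width and time of order $d^{k/2}$, refitting the readout under a dimension-free budget attains any prescribed MSE. For teachers of pure degree $k$ we prove that this width is necessary, even for unrestricted readouts, and that the refit error is again bounded away from zero later in the same plateau. We also show that exponentially small initialization is needed: over a range that includes sufficiently small polynomial scales, only one neuron aligns before the loss falls. Two cubic cases have exact answers. The late refit MSE of an additive cubic teacher tends to a constant near $0.316$, and the best bounded refit of $h_2(Z_1)Z_2$ during the plateau has MSE $1/13$.

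> *"A man who gives counsel should not sleep the whole night through."*
> — The Dream to Agamemnon, *Iliad* 2.24

## 1 Introduction

Hidden features can improve while the training loss stays flat (Maennel et al., 2018; Atanasov et al., 2022). Kumar (2026) measures this improvement by freezing the normalized features of a ReLU network and refitting a bounded readout. For a family of cubic-type teachers, he proves that the refit MSE falls from about $1$ to at most about $0.6$ during the initial plateau. We ask: how much of the teacher can a network learn before its loss moves, and what determines that amount?

The amount is governed by timing. Each neuron starts asleep, almost orthogonal to the teacher subspace. If the teacher has odd Hermite rank $k\ge3$, a neuron may wake at a random time of order $d^{k/2}$, and it then crosses to the subspace in time of order one. Sleeping neurons barely see the teacher. For a pure Hermite teacher, neurons that have finished crossing all have the same bias up to sign, so they span little. The useful neurons are those in transit, and at a given time these form a fraction of order $d^{-k/2}$ of the network.

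**Informal Theorem 4.1 (complete learning).** *For every additive teacher whose links have odd Hermite rank $k\ge3$, a network of width $Md^{k/2}$ admits a bounded refit with arbitrarily small MSE at time $d^{k/2}$, provided the constant $M$ is large. Its own loss is still $1+o(1)$.*

**Informal Theorems 4.2 and 4.3 (sharpness and forgetting).** *For every teacher of pure odd degree $k\ge3$, the refit MSE is bounded away from zero if the width is $o(d^{k/2})$, if the refit is made too late, or if the small initialization scale $s$ has $\log(1/s)\le d^{k/2-\delta}$.*

Both statements apply to $y=\sum_i\lambda_ih_k(Z_i)$. For $k=3$, a single run takes the refit MSE from nearly $1$ to nearly $0$ and back to about $0.316$, with the loss exponentially close to $1$ throughout.

## 2 Related work

**Refitting during a plateau.** The closest work is Kumar (2026), whose model, initialization and normalized features we use. His ReLU bounds leave MSE about $0.6$, or $0.44$ for cubic teachers with projected features, at a width that need not grow with $d$. His SwiGLU result reaches small MSE for the rank-one teacher $h_3$, using order $d^2$ neurons and readouts that may diverge. He also observes numerically that refit improvement is not monotone. The limiting cubic bias and the constant $E_*$ in Section 5 come from his upper bound.

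**Early alignment.** Small initialization concentrates neurons on a few directions (Maennel et al., 2018; Kunin et al., 2025), which can harm later optimization (Boursier & Flammarion, 2025). Gusev et al. (2026) study nonmonotone classification accuracy at vanishing initialization. We study the span of the features while alignment is incomplete.

**Escape times.** The Hermite rank determines how long a neuron takes to leave the equator (Ben Arous et al., 2021; Şimşek et al., 2025). Glasgow et al. (2025) stress that neurons escape at different rates and that perturbations grow only polynomially during escape. We use the second observation in Appendix D. Our main arguments need the law of the escape time at resolution one, much finer than its scale. The proof of Lemma C.2 is in the spirit of information-theoretic speed limits (Ito & Dechant, 2020).

**Readouts on frozen features.** Many guarantees obtain a rich feature bank by resampling the biases (Damian et al., 2022) or freezing widely spread ones (Bietti et al., 2022). Here the biases start near zero and are trained. Abbe et al. (2022) use power series to prove independence of trained features on the hypercube; Lemma B.2 is a related argument in infinite dimension. Lemma A.2 adapts the near-orthogonality of high-degree random-feature components (Ghorbani et al., 2021) to trained features.

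## 3 Population training and the refit diagnostic

Let $X\sim N(0,I_d)$ and $Z=U^TX$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns. Write $\gamma_r=N(0,I_r)$, let $h_n$ be the orthonormal Hermite polynomials, and let $\varphi,\Phi$ be the normal density and distribution function. Function norms and inner products are Gaussian.

**Teacher families.** Fix an odd $k\ge3$. The teacher $y=y(Z)\in H^1(\gamma_r)$ has $\|y\|_2=1$ and is fixed as $d\to\infty$.

- It is *additive* if $y=\sum_{i\le r}g_i(Z_i)$ and the first nonzero Hermite coefficient of each $g_i$ has degree $k$. This includes Kumar's damped-cubic mixtures with arbitrary nonzero weights.
- It is *pure* if it is a combination of Hermite products of total degree $k$. Interactions are allowed.

Constants $c,K>0$ may change between lines and depend only on the teacher unless stated otherwise. "With high probability" means with probability tending to one as $d\to\infty$. We always assume $m\le d^k$.

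**Network and optimization.** With $\sigma(x)=\max\{x,0\}$, let
$$
f(x)=\frac1m\sum_{j=1}^mA_j\,\sigma(W_j^Tx+B_j),\qquad L=\|y-f\|_2^2 .
$$
All scalar parameters start IID $N(0,s^2/d)$. They follow simultaneous gradient descent on $L$ with step $mh/2$. The state at time $t$ is iterate $\lfloor t/h\rfloor$, and $h=0$ denotes the limiting gradient flow. A *plateau run with horizon $T$* is a run with
$$
s,h\le\exp\{-K_0(T+d)\},\tag{1}
$$
where $K_0$ is the constant of Lemma A.1. Kumar's prescription likewise takes $s$ and $h$ exponentially small in the horizon.

**Normalized-feature refit.** For a budget $\Lambda\in(0,\infty]$, define
$$
\phi_j(x)=\frac{\sigma(W_j^Tx+B_j)}{\sqrt{|W_j|^2+B_j^2}},\qquad
\mathcal R_\Lambda(t)=\inf_{\|v\|_1\le\Lambda}\Big\|y-\sum_jv_j\phi_j\Big\|_2^2,
$$
using the parameters at time $t$. The refit plays no part in training.

## 4 Complete learning during a loss plateau

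**Theorem 4.1 (Complete learning).** *Let $y$ be additive and $\epsilon>0$. There is a finite budget $\Lambda=\Lambda(y,\epsilon)$ with the following property. For all $\tau,\delta>0$ there is $M$ such that, for large $d$ and $m\ge Md^{k/2}$, a plateau run with horizon $T\ge\tau d^{k/2}$ satisfies the following with probability at least $1-\delta$.*

1. **Loss plateau.** $|L-1|\le e^{-d}$ *throughout* $[0,T]$.
2. **Initial features.** $\mathcal R_\infty(0)\ge1-\epsilon$.
3. **Learned features.** $\mathcal R_\Lambda(\tau d^{k/2})\le\epsilon$.

The next theorem shows that the width and the timing both matter. It allows any readout.

**Theorem 4.2 (Width threshold and forgetting).** *Let $y$ be pure. There is $c>0$ such that, for every $\delta\in(0,1)$, a plateau run with horizon $T$ satisfies the following.*

1. **Any fixed checkpoint.** *For every deterministic $t=t(d)\le T$, with probability at least $1-\delta-o(1)$,*
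$$\mathcal R_\infty(t)\ge c\min\{1,\ \delta d^{k/2}/m\}.$$
2. **All checkpoints.** *If $m\le d^{k/2-\delta}$, then $\inf_{t\le T}\mathcal R_\infty(t)\ge c\delta$ with high probability.*
3. **Forgetting.** *There are deterministic times $t_d^*$, independent of $T$, such that with high probability $\mathcal R_\infty(t)\ge c$ for all $t_d^*\le t\le T$.*

Theorem 4.1 takes $\log(1/s)$ of order $d^{k/2}$. This exponent cannot be lowered either. The following result does not assume (1).

**Theorem 4.3 (Initialization threshold).** *Let $y$ be pure. There are $c,K_1>0$ with the following property. Fix $\delta\in(0,1)$ and $\Lambda<\infty$, and run gradient flow with*
$$d\le m\le d^k,\qquad \exp(-d^{k/2-\delta})\le s\le d^{-K_1}.$$
*Then there is $\epsilon_L=\epsilon_L(y,\Lambda)>0$ such that, with high probability, the loss reaches $1-\epsilon_L$, and $\mathcal R_\Lambda(t)\ge c$ until it first does so.*

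**Proof outline.** Complete proofs are in Appendices A–D.

*1. Neurons in transit.* During a plateau run, the neurons follow independent copies of one flow in $r+2$ variables. They start near a degenerate saddle and can leave it along distinguished curves. A neighborhood of any point on such a curve is occupied at time $\tau d^{k/2}$ with probability at least of order $d^{-k/2}$.

*2. Completeness.* Two of these curves lie over each teacher axis, with different ratios of bias to overlap. A Taylor expansion at the saddle shows that their mean features span all square-integrable functions of that axis. Averaging several neurons near the same point removes the dependence on irrelevant inputs.

*3. The lower bound.* A time shift of one changes the initial law by $O(d^{-k/2})$ in total variation, so waking times cannot concentrate. Long after waking, a neuron is almost affine on a fixed ball in the teacher subspace. A test function supported in that ball therefore detects only neurons in transit.

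*4. The scale.* The first two waking times are at least $d^{k/2-\delta/2}$ apart. The first neuron to wake moves the loss within a further time $O(\log(m/s))$.

## 5 Exact values for cubic teachers

Let $z_*^2=(\sqrt5-1)/2$ and $g(x)=\operatorname{clip}(x,-z_*,z_*)-(2\Phi(z_*)-1)x$. Put $E_*=\langle h_3,g\rangle^2/\|g\|_2^2\approx0.684$.

**Proposition 5.1 (Two cubic limits).** *Consider plateau runs with horizon $T$.*

1. **Additive cubic.** *Let $y=\sum_i\lambda_ih_3(Z_i)$ with all $\lambda_i>0$. Let $m\to\infty$, and let $\Lambda<\infty$ be large enough. There are deterministic $t_d^*$ such that, if $T\ge t_d^*$,*
$$\sup_{t_d^*\le t\le T}\big|\mathcal R_\Lambda(t)-(1-E_*)\big|\to0\quad\text{in probability.}$$
2. **Cubic interaction.** *Let $y=h_2(Z_1)Z_2$. For every finite $\Lambda$, with high probability $\inf_{t\le T}\mathcal R_\Lambda(t)\ge\frac1{13}-o(1)$. Theorem 4.1 holds for this teacher with $\frac1{13}+\epsilon$ in place of $\epsilon$ in its third conclusion.*

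For the second teacher, Kumar (2026) proves an approximation floor of $1/4$ for neurons confined to an orthonormal pair of axes. Training selects the nonorthogonal pair $(\pm\sqrt2,1)/\sqrt3$, whose floor is $1/13$. In particular, additivity cannot be dropped from Theorem 4.1.

## 6 Discussion

**Alignment and prediction.** For a pure teacher, a woken neuron's overlap with the teacher subspace only increases. The feature bank nevertheless deteriorates, because a conservation law ties each bias to that overlap. Once the overlaps reach one, the biases coincide up to sign.

**Limits and next questions.** The constants $\Lambda$ and $M$ are not explicit. The gradients are population gradients, and Theorem 4.3 does not cover $s>d^{-K_1}$. The exponent $k/2$ reflects the initialization, in which heads and biases are smaller than weight vectors by a factor of order $\sqrt d$. We do not treat even Hermite rank. There the leading potential does not supply two escape curves with different slopes, so the completeness argument does not apply.

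## 7 Conclusion

For additive Hermite teachers of odd degree $k\ge3$, complete learning at a prescribed checkpoint of the plateau takes width of order $d^{k/2}$. The representation is carried by neurons that are still aligning, and part of it is lost when they finish.

## A Reduced dynamics and a refit certificate

### A.1 The free flow

Write a neuron as $(A,W,B)=s(q,w,b)$. Put $\theta=(w,b)$, $\Theta=(q,\theta)$, $V=|\Theta|^2$, and
$$C(\theta)=\mathbb E[y\,\sigma(w^TX+b)],\qquad H=qC(\theta).$$
We use the following regularity result (Kumar, 2026, equations HK6–HK7). The function $C$ is positively homogeneous of degree one and twice continuously differentiable off the origin, with $|\nabla C|\le1$ and $\|\nabla^2C\|\le4\|y\|_{H^1}/|\theta|$.

Let $E=-\mathbb E[f\,\sigma'(w^TX+b)(X,1)]$ and $e=(\theta^TE,qE)$. The exact update, and the bounds given by Cauchy–Schwarz, are
$$
\Theta^+=\Theta+h(\nabla H+e),\qquad |e|\le\|f\|_2\sqrt V,\qquad \|f\|_2\le\frac{s^2}{2m}\sum_jV_j. \tag{A1}
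$$
The *free flow* is $\dot\Theta=\nabla H$. Along it $H$ is nondecreasing, $|\dot\Theta|\le|\Theta|$, and
$$
\tfrac{d}{dt}q^2=\tfrac{d}{dt}|\theta|^2=2H. \tag{A2}
$$
The balance $D=|\theta|^2-q^2$ is conserved by both the free flow and the true gradient flow (Du et al., 2018).

Let $\rho=|w|$ and $w_\perp=(I-UU^T)w$, and define
$$
\zeta=(p,a,z)=\frac{(q,U^Tw,b)}{\rho},\qquad \xi=\frac{w_\perp}{|w_\perp|},\qquad \ell=-\tfrac12\log(1-|a|^2).
$$
Then $\phi=(1+z^2)^{-1/2}\tilde\phi$, where $\tilde\phi=\sigma(a\cdot Z+e^{-\ell}\xi\cdot X+z)$. Put $\psi_{a,z}=\mathbb E[\tilde\phi\mid Z]$.

For $G\sim N(0,1)$ let $\eta_n(z)=\mathbb E[h_n(G)\sigma(G+z)]$. Integration by parts gives $\eta_0=\varphi+z\Phi$, $\eta_1=\Phi$, and $\eta_n=\varphi(z)h_{n-2}(-z)/\sqrt{n(n-1)}$ for $n\ge2$. For $R\in L^2(\gamma_r)$,
$$
F_R(a,z):=\langle R,\psi_{a,z}\rangle=\sum_{n\ge0}R_n(a)\eta_n(z),\qquad R_n(a)=|a|^n\big\langle R,h_n(a\cdot Z/|a|)\big\rangle. \tag{A3}
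$$
Here $R_n$ is a homogeneous polynomial of degree $n$. For complex arguments, $|R_n(a)|\le\|R\|_2|a|^n$ and $|h_n(z)|\le e^{|z|\sqrt n}$. Hence $F_R$ is analytic on $|a|<1$.

We have $\eta_n(0)\ne0$ for $n=1$ and for even $n$, while $\eta_n$ has a simple zero at $0$ for odd $n\ge3$. So if $R$ has no Hermite component below degree $k$, then $F_R$ vanishes to order at least $k+1$ at the origin.

Put $F=F_y$, so that $C=\rho F(a,z)$. With $\hat w=w/\rho$, we have $\partial_bC=F_z$ and $\nabla_wC=(F-zF_z)\hat w+(I-\hat w\hat w^T)U\nabla_aF$. Along the free flow, $\xi$ is therefore constant and
$$
\dot p=F-p^2(F-zF_z),\qquad \dot a=p(I-aa^T)\nabla_aF,\qquad \dot z=p\big((1+z^2)F_z-zF\big). \tag{A4}
$$
This system does not involve $d$. Let $F_0$ be the Taylor term of $F$ of degree $k+1$, and let $H_0=pF_0$. The vector field in (A4) equals $\nabla H_0+O(|\zeta|^{k+2})$.

### A.2 Initialization and tracking

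The $\zeta_j(0)$ are IID with density
$$
\pi(\zeta)=c_d\,(1-|a|^2)^{(d-r-2)/2}(1+p^2+z^2)^{-(d+2)/2},\qquad c_d\asymp d^{(r+2)/2}. \tag{A5}
$$
Fix $u_d=K\sqrt{\log d/d}$ so that $\mathbb P(|\zeta(0)|>u_d)\le d^{-10k}$. Let $\mathcal G$ be the event that initially $\rho_j\in[\frac12,2]$, $|\zeta_j|\le u_d$ and $|\xi_i\cdot\xi_j|\le\frac12d^{-1/3}$ for all $i\ne j$. By Gaussian tail bounds, $\mathcal G$ has high probability.

**Lemma A.1 (Tracking).** *There is $K_0$ such that, on $\mathcal G$ and for large $d$, a plateau run has the following properties on $[0,T]$. The loss satisfies $|L-1|\le e^{-d}$, and each of $\zeta_j,\xi_j,\ell_j$ is within $e^{-d}$ of its free value.*

*Proof.* By conservation of $D$, free trajectories have $|q|\le|\theta|$ and $0.4\le|\theta|\le3e^t$. The gradient $\nabla_{w_\perp}C$ vanishes at $w_\perp=0$, so the regularity bounds give $|\nabla_{w_\perp}C|\le K|w_\perp|/|\theta|$. Thus $|w_\perp|\ge ce^{-Kt}$.

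Within distance $1/10$ of these trajectories we have $|q|\le2|\theta|$. There $\nabla H$ is $K$-Lipschitz and $|e|\le Ks^2e^{3t}$. The Grönwall estimate for Euler's method bounds the error in $\Theta_j$ by $(s+h)e^{K(1+t)}$. Within distance $|w_\perp|/2$ of a free trajectory, $\zeta,\xi,\ell$ have derivatives at most $e^{K(1+t)}$. Taking $K_0$ large proves the tracking claim, and (A1) gives the loss bound. ∎

### A.3 A lower bound for unrestricted readouts

Define
$$N(a,z)=e^{-2\ell}\,\mathbb E\big[\eta_{6k}(e^{\ell}(a\cdot Z+z))^2\big],\qquad \Gamma_R=F_R^2/N.$$
The function $N$ is continuous, and $N(0,0)>0$.

**Lemma A.2 (Certificate).** *Suppose $|\xi_i\cdot\xi_j|\le d^{-1/3}$ for $i\ne j$, and $N_j=N(a_j,z_j)>0$ for all $j$. For every unit $R\in L^2(\gamma_r)$,*
$$
|\langle R,y\rangle|\le\sqrt{\mathcal R_\infty}\,\Big(1+\sqrt{2\textstyle\sum_j\Gamma_R(a_j,z_j)}\Big).
$$

*Proof.* Let $\Pi$ project onto Hermite degree exactly $6k$ in $X_\perp=(I-UU^T)X$. Then $\Pi y=0$ and
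$$\Pi\tilde\phi_j=e^{-\ell_j}\eta_{6k}\big(e^{\ell_j}(a_j\cdot Z+z_j)\big)\,h_{6k}(\xi_j\cdot X).$$
These functions have squared norms $N_j$ and pairwise correlations at most $d^{-2k}\le1/(2m)$ in absolute value. Hence $\mathcal E=\|y-\sum_jv_j\tilde\phi_j\|_2$ satisfies $\mathcal E^2\ge\frac12\sum_jv_j^2N_j$. Also $|\langle R,y\rangle|\le\mathcal E+\sum_j|v_jF_R(a_j,z_j)|$. Apply Cauchy–Schwarz to the last sum. ∎

## B Proof of complete learning

Call a unit vector $v\in\mathbb R^r$ an *exit direction* if the following two conditions hold.

1. $\nabla_aF(a,z)\in\mathbb Rv$ whenever $a\in\mathbb Rv$.
2. On the unit sphere of $\mathbb R^{r+1}$, $|F_0|$ has positive nondegenerate local maxima at points proportional to $(v,\beta_+)$ and $(v,\beta_-)$, with $\beta_+\ne\beta_-$.

By the first condition, $\{a\in\mathbb Rv\}$ is invariant under (A4). On the unit sphere of $\mathbb R^{r+2}$ we have $H_0=p(1-p^2)^{(k+1)/2}F_0(\omega')$, where $\omega'$ is the direction of $(a,z)$. So each maximum in the second condition gives a positive nondegenerate local maximum $\omega_*$ of $H_0$, with $p^2=1/(k+2)$.

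*Every axis of an additive teacher is an exit direction.* The first condition holds because $\partial_{a_l}F=0$ when $a_l=0$. For the second, (A3) gives $F_0=\sum_l(\kappa_lz+\mu_la_l)a_l^k$ with every $\kappa_l\ne0$. At $(e_i,\beta)/\sqrt{1+\beta^2}$ this equals
$$(\kappa_i\beta+\mu_i)(1+\beta^2)^{-(k+1)/2}.$$
Its critical points are the two simple roots of $k\kappa_i\beta^2+(k+1)\mu_i\beta-\kappa_i$. The function changes sign and vanishes at infinity, so these are a positive maximum and a negative minimum. A displacement $n$ in the other coordinates of $a$ multiplies the value by $(1-|n|^2)^{(k+1)/2}$ and adds $O(|n|^3)$. Both maxima of $|F_0|$ are therefore nondegenerate.

**Lemma B.1 (Occupation of an escape curve).** *For each $\omega_*$ as above there is a curve $\zeta^*(u)$, $0<u<u_0$, in $\{a\in\mathbb Rv\}$ with $\zeta^*(u)/u\to\omega_*$ as $u\to0$ and the following property. For all $u_1\in(0,u_0)$ and $\iota,\tau>0$ there is $c'>0$ such that, for large $d$, the free flow satisfies*
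$$\mathbb P\big(|\zeta(\tau d^{k/2})-\zeta^*(u_1)|\le\iota\big)\ge c'd^{-k/2}.$$

*Proof.* In polar coordinates $\zeta=u\omega$ near $\omega_*$, system (A4) reads
$$\dot u=u^{k+1}S(u,\omega),\qquad u\,\frac{d\omega}{du}=J(u,\omega).$$
Both functions are smooth up to $u=0$, where $S=(k+2)H_0$ and $J$ is the spherical gradient of $H_0$ divided by $S$. Use tangent-plane coordinates centered at $\omega_*$. Then $J(0,0)=0$, and $\partial_\omega J(0,0)$ is negative definite. On a small ball $\mathcal N$, and for $u\le u_0$ small, we thus have $c\le S\le K$ and
$$
\langle J(u,\omega)-J(u,\omega'),\omega-\omega'\rangle\le-c|\omega-\omega'|^2,\qquad |J(u,0)|\le Ku .
$$
After shrinking $u_0$, solutions starting in $\mathcal N$ stay there until $u=u_0$. Between radii $u<u'$, the angular distance between two solutions is multiplied by at most $(u/u')^c$.

Start solutions at $\omega=0$ and let the starting radius tend to zero. By contraction they converge to a solution $\omega^*(u)=O(u)$. This defines $\zeta^*$, which lies in the invariant subspace.

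The time needed to reach radius $u_1$ from $(u,\omega)$ is
$$\mathcal T(u,\omega)=\int_u^{u_1}\frac{dx}{x^{k+1}S(x,\omega(x))}\asymp u^{-k}\qquad(u\le u_1/2).$$
Compare starts $(u,\omega)$ and $(u',\omega)$ with $u<u'\le2u$. At radius $u'$ their angles differ by at most $K(u'-u)/u$, and this difference does not grow. Hence
$$|\mathcal T(u,\omega)-\mathcal T(u',\omega)|\le K(u'-u)u^{-k-1}.$$

For each $\omega\in\mathcal N$, the intermediate value theorem gives $u\asymp d^{-1/2}$ with $\mathcal T(u,\omega)=\tau d^{k/2}$. For any fixed $\iota'>0$, we then have $|\mathcal T-\tau d^{k/2}|\le\iota'$ on an interval of radii whose length has order $d^{-(k+1)/2}$. These solutions cross radius $u_1$ at distance $o(1)$ from $\zeta^*(u_1)$, and their speed there is bounded. For small $\iota'$ they lie in the required event.

The set of such starting points has volume at least of order $d^{-(r+1)/2}d^{-(k+1)/2}$. By (A5), the density on it has order $d^{(r+2)/2}$. The product has order $d^{-k/2}$. ∎

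**Lemma B.2 (Two curves are complete).** *The functions $\psi_{a,z}$ along the two escape curves of an exit direction $v$ span a dense subspace of the square-integrable functions of $v\cdot Z$.*

*Proof.* Suppose $R=\sum_n\hat R_nh_n(v\cdot Z)\ne0$ is orthogonal to all of them. By (A3), the analytic function
$$F_R(\alpha v,z)=\sum_n\hat R_n\alpha^n\eta_n(z)$$
vanishes along two curves on which $\alpha\to0$ and $z/\alpha\to\beta_\pm$. The leading monomial of term $n$ is $\alpha^nz$ for odd $n\ge3$, and $\alpha^n$ otherwise. So the lowest nonzero homogeneous part has the form $\alpha^l(c_1+c_2z/\alpha)$ with $(c_1,c_2)\ne0$. Vanishing on both curves gives $c_1+c_2\beta_+=c_1+c_2\beta_-=0$, which contradicts $\beta_+\ne\beta_-$. ∎

**Lemma B.3 (Realization by the network).** *Let $\bar y$ be a finite sum of square-integrable ridge functions along exit directions, and let $\epsilon'>0$. There is $\Lambda<\infty$ such that, with the quantifiers of Theorem 4.1, some readout of budget $\Lambda$ at time $\tau d^{k/2}$ is within $\epsilon'$ of $\bar y$ in $L^2$.*

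*Proof.* By Lemma B.2, choose finitely many distinct points $\zeta_\nu$ on escape curves and coefficients $c_\nu$ with $\|\bar y-\sum_\nu c_\nu\psi_{a_\nu,z_\nu}\|_2\le\epsilon'/3$. Put $\Lambda=2\sum_\nu|c_\nu|$. Take disjoint neighborhoods of the $\zeta_\nu$ on which $|z|\le1$ and $\psi$ varies by at most $\epsilon'/(3\Lambda)$.

Fix an integer $n_0$. By Lemma B.1, the number of free neurons in a slightly smaller neighborhood of $\zeta_\nu$ is binomial with mean at least $c'M$. For large $M$, Lemma A.1 then shows that every neighborhood contains $n_0$ actual neurons, with probability at least $1-\delta/2$.

Give each of these neurons the coefficient $c_\nu\sqrt{1+z_j^2}/n_0$, and give all others zero. This readout respects the budget, and its conditional mean given $Z$ is within $2\epsilon'/3$ of $\bar y$. The centered features $\phi_j-\mathbb E[\phi_j\mid Z]$ have norms at most one. Expanding them in the Hermite polynomials of $\xi_j\cdot X$ bounds their inner products by $|\xi_i\cdot\xi_j|$. The centered readout therefore has squared norm at most $\Lambda^2(n_0^{-1}+d^{-1/3})$. This is below $(\epsilon'/3)^2$ for large $n_0$ and $d$. ∎

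*Proof of Theorem 4.1.* Lemma A.1 gives the first conclusion. For the second, apply Lemma A.2 at time zero with $R=y$. On $\mathcal G$ we have $\sum_j\Gamma_y\le Kmu_d^{2k+2}\to0$. The third conclusion is Lemma B.3 with $\bar y=y$ and $\epsilon'=\sqrt\epsilon$. ∎

## C Waking times and the width lower bound

Let $y$ be pure. Then $F=P(a)\eta(z)$, where $\eta=\eta_k$ and $P\ne0$ is homogeneous of degree $k$. Put
$$\chi=(1+z^2)\eta'-z\eta=(1+z^2)^{3/2}\big(\eta/\sqrt{1+z^2}\big)'.$$
The function $\eta$ is odd, has $\eta'(0)\ne0$, and decays at infinity. So $\chi$ has a first positive zero $z_*$, and $|\eta(z)|\asymp|z|$ on $[-z_*,z_*]$. For $k=3$ we have $\chi\propto(1-z^2-z^4)\varphi$, which gives the value of $z_*$ in Section 5.

On $(-z_*,z_*)$ define $\Psi(z)=k\int_0^z\eta/\chi$. It is even, strictly increasing in $|z|$, and asymptotic to $kz^2/2$ at zero. From (A4),
$$
\dot\ell=kpF,\qquad \dot z=pP\chi(z),\qquad \tfrac{d}{dt}\big(\ell-\Psi(z)\big)=0. \tag{C1}
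$$
The variable $x=e^\ell a$ satisfies
$$
\dot x=e^\ell p\,\eta(z)\nabla P(a),\qquad |x|^2=e^{2\ell}-1. \tag{C2}
$$
The *waking time* $T_{\rm w}\in[0,\infty]$ is the first time at which the solution of (A4) has $\ell\ge1$. Write $T_j$ for that of neuron $j$. The $T_j$ are IID.

**Lemma C.1 (One free neuron).** *Suppose $|\zeta(0)|\le u_d$ and $d$ is large. Then:*

1. $|z|<z_*$, $|\ell-\Psi(z)|\le Ku_d^2$ *and* $|\theta|^2\le|\theta(0)|^2e^\ell$ *at all times.*
2. $\dot\ell\ge c\min\{\ell,1\}^{(k+2)/2}$ *whenever* $\ell\ge\ell_d:=K_2u_d^2$, *for a large constant* $K_2$.
3. *For $t\le T_{\rm w}$, $|\zeta|\le K\big(u_d+(1+T_{\rm w}-t)^{-1/k}\big)$. For $t\ge T_{\rm w}$, $\ell\ge1+c(t-T_{\rm w})$.*

*Proof.* The sets $z=\pm z_*$ are invariant, so (C1) gives the first two bounds in part 1. Let $t_0=\inf\{t:H>0\}$. Until $t_0$, both $\ell$ and $|\theta|$ are nonincreasing. After $t_0$ we have $pF>0$, and (A2) gives
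$$\tfrac{d}{dt}\log|\theta|^2=\frac{2\dot\ell}{k(1+z^2)}\in[c\dot\ell,\dot\ell].$$
This completes part 1.

For part 2, note that $\ell\ge\ell_d$ can occur only after $t_0$. Put $\bar\ell=\min\{\ell,1\}$. We bound the three factors of $\dot\ell=k|p|\,|\eta(z)|\,|P(a)|$.

- Since $|\theta(t_0)|^2\ge D$, we have $p^2\ge1-D/|\theta|^2\ge1-e^{-c(\ell-\ell(0))}\ge c\bar\ell$.
- Part 1 gives $\Psi(z)\ge\ell/2$, so $\eta(z)^2\ge c\bar\ell$.
- Put $Y=|P(x/|x|)|$. We claim that $Y\ge c$. This gives $|P(a)|\ge c\bar\ell^{\,k/2}$.

The claim is trivial for $r=1$. For $r\ge2$, write $\nabla_S$ for the spherical gradient. After $t_0$, (C2) and an increasing change of time give $Y'=|\nabla_SP|^2$ and $(\log|x|)'=kY$. The gradient inequality of Łojasiewicz (1965) supplies $c_0>0$ and $\vartheta\in(0,1)$ such that $|\nabla_SP|\ge c|P|^\vartheta$ wherever $|P|\le c_0$ on the sphere. While $Y\le c_0$, the total increase of $\log|x|$ is thus at most $K\int_0^{c_0}Y^{1-2\vartheta}dY<\infty$. Since $|x(t_0)|\le2u_d$, the claim follows for large $K_2$.

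For part 3, let $\ell\le1$. Part 1 and (A2) give $q^2\le q(0)^2+|\theta(0)|^2(e^\ell-1)$ and $\rho^2\ge cD$. Hence $|\zeta|^2\le K(\ell+u_d^2)$. If also $\ell\ge\ell_d$, integrating part 2 gives $T_{\rm w}-t\le K\ell^{-k/2}$. This proves the first bound. The second follows directly from part 2. ∎

**Lemma C.2 (Waking times are spread out).** *Let $\Omega(t)=\mathbb P(T_{\rm w}\le t)$ and $\alpha_d=Kd\,u_d^{k+2}$. For large $d$ and every real $t$,*
$$\Omega(t+1)-\Omega(t)\le Kd^{-k/2},\qquad \Omega(t+1)\le e^{\alpha_d}\Omega(t)+d^{-10k}.$$

*Proof.* Let $\Xi$ be the time-one map of (A4), and let $\mathcal B=\{|\zeta|\le u_d\}$. On $\mathcal B$ we have $|\Xi\zeta-\zeta|\le K|\zeta|^{k+1}$ and $|\log\det\nabla\Xi|\le K|\zeta|^k$. By (A5), $|\nabla\log\pi|\le Kd|\zeta|$ near the origin. Therefore, on $\mathcal B$,
$$\pi(\Xi\zeta)\det\nabla\Xi(\zeta)\ge e^{-\alpha(\zeta)}\pi(\zeta),\qquad \alpha(\zeta)=K\big(d|\zeta|^{k+2}+|\zeta|^k\big).$$
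Points of $\mathcal B$ have $T_{\rm w}>1$. So $\Xi$ maps $\mathcal B\cap\{T_{\rm w}\le t+1\}$ injectively into $\{T_{\rm w}\le t\}$, and a change of variables gives
$$\Omega(t)\ge\int_{\mathcal B\cap\{T_{\rm w}\le t+1\}}e^{-\alpha}\,\pi .$$
The first inequality follows from $e^{-\alpha}\ge1-\alpha$, $\mathbb E\alpha\le Kd^{-k/2}$ and $\pi(\mathcal B^c)\le d^{-10k}$. The second follows from $\alpha\le\alpha_d$ on $\mathcal B$. ∎

**Lemma C.3 (Only neurons in transit count).** *On $\mathcal G$ and for large $d$, a plateau run satisfies*
$$\mathcal R_\infty(t)\ge\frac{c}{1+\Sigma(t)},\qquad \Sigma(t)=\sum_j(1+|t-T_j|)^{-2}\qquad(t\le T).$$

*Proof.* Restrict $y$ to the ball $|Z|\le z_*/2$. Subtract its projection onto the polynomials of degree less than $k$ in the Gaussian $L^2$ space of that ball. The remainder is nonzero because $y$ has degree $k$. Extend it by zero and normalize it to obtain $R$. Then $\langle R,y\rangle>0$, and $R$ has no Hermite component below degree $k$.

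We evaluate $\Gamma_R$ at an actual neuron, using Lemmas A.1 and C.1. First, $N\ge ce^{-3\ell}$. Indeed, if $|a|$ is below a small constant, then $|z|$ is also small and $N\ge c$ by continuity. Otherwise $a\cdot Z+z$ has density at least $c$ on $[-1,1]$, so $N\ge ce^{-3\ell}\int_{-1}^1\eta_{6k}^2$.

For $t\le T_j$, we have $|F_R|\le K|\zeta|^{k+1}$. Lemma C.1(3) gives
$$\Gamma_R\le Ku_d^{2k+2}+K(1+T_j-t)^{-2}.$$

For $t\ge T_j$, we claim $|F_R|\le Ke^{-2\ell}$. This is trivial for bounded $\ell$. For large $\ell$, Lemma C.1(1) gives $|z|\ge\frac34z_*$. On the support of $R$ the function $\sigma(a\cdot Z+z)$ is then affine, and
$$0\le\psi_{a,z}-\sigma(a\cdot Z+z)\le\mathbb E\,\sigma(e^{-\ell}G-z_*/4)\le Ke^{-2\ell}.$$
Since $R$ is orthogonal to affine functions, the claim follows. Thus $\Gamma_R\le Ke^{-\ell}\le K(1+t-T_j)^{-2}$.

Summing over neurons and using $mu_d^{2k+2}\to0$ gives $\sum_j\Gamma_R\le K\Sigma(t)+o(1)$. Now apply Lemma A.2. ∎

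*Proof of Theorem 4.2.* By Lemma C.3, it suffices to bound $\Sigma(t)$.

1. Lemma C.2 gives $\mathbb E\Sigma(t)\le Kmd^{-k/2}$. Apply Markov's inequality.
2. Let $n=\lceil k/\delta\rceil$. The probability that some finite $T_j$ has $n$ other waking times within distance one is at most $m(Kmd^{-k/2})^n\le K^nd^{-k/2}$. Outside this event every unit interval contains at most $n$ waking times, so $\sup_t\Sigma(t)\le Kn$.
3. Choose $t_d^*$ with $\mathbb P(t_d^*-m<T_{\rm w}<\infty)\le1/(md)$. With high probability, $\Sigma(t)\le1$ for all $t\ge t_d^*$. ∎

## D Proof of the initialization threshold

We work on $\mathcal G$. The $T_j$ remain the waking times of the free flow, and $T_*=\min_jT_j$.

**The first waking time.** Let $\mathcal O$ be a ball inside the unit ball on which $H_0\ge c$. By (A5), $\pi\ge cd^{(r+2)/2}e^{-Kd|\zeta|^2}$ for $|\zeta|\le\frac12$. For a small constant $c_1$, the event $\zeta(0)\in c_1u_d\,\mathcal O$ therefore has probability at least $d^{-1/2}$.

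On this event $pF\ge cu_d^{k+2}$ initially. Since $H=\rho^2pF$ is nondecreasing and $\rho\le K\rho(0)$ until waking, $\dot\ell\ge cu_d^{k+2}$ until waking. So $\ell$ reaches $\ell_d$ by time $Ku_d^{-k}$. By Lemma C.1(2), it reaches $1$ within a further time $Ku_d^{-k}$. Since $m\ge d$,
$$t_0:=\inf\{t:\Omega(t)\ge(\log d)/m\}\le Ku_d^{-k},\qquad \mathbb P(T_*>t_0)\le1/d .$$

**The gap to the second.** Let $\Delta=\lceil d^{k/2-\delta/2}\rceil$, so that $(\Delta+1)\alpha_d\le d^{-\delta/3}$ for large $d$. Iterating the second bound of Lemma C.2 gives
$$\Omega(t+\Delta)-\Omega(t-1)\le3d^{-\delta/3}(\log d)/m\qquad(t\le t_0).$$
In particular $\Omega(t_0)\le2(\log d)/m$. The probability that some pair $i\ne j$ has $T_i\le t_0$ and $T_i\le T_j\le T_i+\Delta$ is thus at most $6d^{-\delta/3}\log^2d$. With high probability, one neuron $i$ wakes at $T_*\le Ku_d^{-k}$ and all others have $T_j>T_*+\Delta$.

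**Tracking until $T_*$.** By Lemma C.1, on $[0,T_*]$ the free trajectories lie in a compact set
$$\{\ell\le1,\ |z|\le z_*,\ 1+z^2-p^2\ge c\},$$
and $\int_0^{T_*}(|\zeta_j|+u_d)^kdt\le K\log d$. The true flow conserves $D=\rho^2(1+z^2-p^2)$, so $V_j\le K$ near this set. By (A1), the true $\zeta_j$ solve (A4) with an additive error at most $K\|f\|_2\le Ks^2$.

While the tracking error is at most $u_d$, the relevant Lipschitz constant of (A4) is at most $K(|\zeta_j|+u_d)^k$. Grönwall's inequality bounds the error by $s^2d^K$, which is less than $u_d$ for large $K_1$.

Let $Q=H_i/V_i=pF/(1+p^2+z^2)$, evaluated at the true neuron $i$. Lemma C.1 now gives a constant $c_2>0$ with
$$Q(T_*)\ge2c_2,\qquad V_i(T_*)\ge c,\qquad \max_{j\ne i}\sup_{t\le T_*}|\zeta_j|\le u':=K\Delta^{-1/k}.$$

**Growth of the first neuron.** Put $\mu=s^2V_i/m$ and $\nu=\|f\|_2$. With $g_i=\nabla H_i-2Q\Theta_i$, (A1) gives
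$$\dot Q=\frac{|g_i|^2+g_i\cdot e}{V_i}\ge-\frac{\nu^2}4,\qquad \tfrac{d}{dt}\log\mu\ge4Q-2\nu .$$
Fix a small $\epsilon>0$. Let $t_1>T_*$ be the first time at which $\mu=\epsilon$, or $Q=c_2$, or $|\zeta_j|=\frac12$ for some $j\ne i$.

Until $t_1$ we have $\nu\le\mu+Ks^2$, and hence $\dot\mu\ge c_2\mu$. The lower bound on $s$ gives
$$t_1-T_*\le K\log(m/s^2)\le\Delta':=Kd^{k/2-\delta}.$$
Moreover $\int_{T_*}^{t_1}\nu^2dt\le K\epsilon^2+o(1)$, so $Q(t_1)>c_2$.

For $j\ne i$ we have $\frac{d}{dt}|\zeta_j|\le K(|\zeta_j|^{k+1}+\mu+s^2)$. Put $K'=2K/c_2$ and
$$\bar u(t)=u'\big(1+(t-T_*)/\Delta'\big)+K'\mu(t),\qquad\text{so that}\qquad \dot{\bar u}\ge u'/\Delta'+2K\mu .$$
Since $(u')^k\Delta'\to0$ and $s^2\Delta'/u'\to0$, this is a strict supersolution for small $\epsilon$ and large $d$. Therefore $|\zeta_j|\le2K'\epsilon$ on $[0,t_1]$ for every $j\ne i$. It follows that $\mu(t_1)=\epsilon$, and
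$$1-L(t_1)=\frac{2s^2}{m}\sum_jH_j-\|f\|_2^2\ge2c_2\epsilon-\epsilon^2-o(1)\ge c_2\epsilon .$$

**The refit.** For $t\le t_1$ and $j\ne i$, we have $\|\phi_j-\sigma(\xi_j\cdot X)\|_2\le K\epsilon$. Every readout of budget $\Lambda$ is thus within $K\Lambda\epsilon$ of a function $\bar f=v_i\phi_i+\bar f_\perp(X_\perp)$.

Choose a unit $v\in\mathbb R^r$ with $P(v)\ne0$, and parametrize each line parallel to $Uv$ by $v\cdot Z$. On such a line, $y$ is a polynomial of degree $k$ with leading coefficient $P(v)/\sqrt{k!}$. The function $\bar f$ has at most one kink on the line, so it is affine on $[-1,0]$ or on $[0,1]$. Integrating over lines gives $\|y-\bar f\|_2\ge c_3>0$. Choose $\epsilon\le c_3/(2K\Lambda)$ and $\epsilon_L=c_2\epsilon$. This proves Theorem 4.3 with $c=c_3^2/4$. ∎

## E Proof of the exact cubic values

**Additive cubic.** By (C2), $\dot x_l=\varsigma(t)\lambda_lx_l^2$ with a common scalar $\varsigma=3p\,\eta(z)e^{-\ell}$. The differences $(\lambda_lx_l)^{-1}-(\lambda_nx_n)^{-1}$ are therefore conserved. They are the continuous counterparts of Kumar's pair anchors, and they are almost surely nonzero.

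A neuron that wakes has $|x|\to\infty$. By conservation, one coordinate diverges and the others stay bounded. Thus $a\to\pm e_l$ for some $l$, and $z\to\pm z_*$ by (C1). Its feature converges to one of the $4r$ profiles
$$(1+z_*^2)^{-1/2}\,\sigma(\pm Z_l\pm z_*).$$

Each profile has probability at least $c$. To see this, require initially that $H>0$, that $a_l$ and $z$ have the desired signs, that $P(a)$ has the sign of $a_l$, and that $\lambda_l|a_l|$ is the largest weighted coordinate. Then $|\theta|\to\infty$ by (A2), so the neuron wakes by Lemma C.1(1). The signs of $z$ and $P$ persist, and $\varsigma$ has the sign of $P$. Coordinates of the opposite sign shrink, and the others keep their weighted order. So $x_l$ is the coordinate that diverges.

Since $m\to\infty$, all profiles occur with high probability. Choose $t_d^*$ so that, with high probability, every neuron that wakes is within $1/d$ of its profile after $t_d^*$. Neurons that never wake have $\mathbb E[\phi_j\mid Z]=\varphi(0)+o(1)$ by Lemma C.1(3). Lemma A.1 transfers these statements to the actual run.

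The profiles and the constants span the functions $1$, $Z_l$, $g(Z_l)$ and $\max\{|Z_l|,z_*\}$. The teacher is odd and has no linear component. Its projection onto this span is therefore $\|g\|_2^{-2}\langle h_3,g\rangle\sum_l\lambda_lg(Z_l)$, which has squared norm $E_*$. For large $\Lambda$ this projection is realized up to $o(1)$. Conversely, the conditional mean given $Z$ of any readout of budget $\Lambda$ is within $o(1)$ of the span. Conditional Jensen gives the matching lower bound.

**Cubic interaction.** Here $P=\sqrt3\,a_1^2a_2$. Put $v_\pm=(\pm\sqrt2,1)/\sqrt3$ and
$$R=\frac{h_2(Z_1)Z_2-2\sqrt3\,h_3(Z_2)}{\sqrt{13}}.$$
This function has unit norm and $\langle R,y\rangle^2=1/13$. Its only nonzero polynomial in (A3) is $R_3(a)\propto a_2(a_1^2-2a_2^2)$, which vanishes at $v_\pm$. So $R$ is orthogonal to every function of $v_+\cdot Z$ and to every function of $v_-\cdot Z$.

By (C2), $x_1^2-2x_2^2$ is conserved. On $\mathcal G$, every $a_j$ therefore stays within $Ku_d$ of $\mathbb Rv_+\cup\mathbb Rv_-$. Hence $|\langle R,\phi_j\rangle|\le Ku_d$ throughout the run, and $\sqrt{\mathcal R_\Lambda}\ge13^{-1/2}-K\Lambda u_d$.

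For the upper bound, note that $\nabla P(v_\pm)$ is parallel to $v_\pm$. Also $F_0\propto za_1^2a_2$, and $\log|F_0|$ has negative definite Hessian in the squared coordinates. So $|F_0|$ has nondegenerate maxima on the sphere at $(a_1^2,a_2^2,z^2)=(2,1,1)/4$. Both $v_+$ and $v_-$ are thus exit directions, with slopes $\pm1/\sqrt3$. Expanding in Hermite products gives
$$y-\tfrac9{13}\big(h_3(v_+\cdot Z)+h_3(v_-\cdot Z)\big)=R/\sqrt{13}.$$
Lemma B.3 now gives refit MSE at most $1/13+\epsilon$. The first two conclusions of Theorem 4.1 did not use additivity. ∎
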